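# Approximate Policy Iteration Can Contract Arbitrarily Fast While On-Line Sarsa Fails to Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins and Precup proved that approximate policy iteration with linear Sarsa evaluation is a contraction when the improvement operator is $\epsilon$-soft and has a small Lipschitz constant. We show that no contraction factor, however small, guarantees convergence when the policy is improved on-line. For every discount factor and every $\beta>0$, there is a nine-state problem on which softmax policy iteration contracts by a factor below $\beta$, while Sarsa with the same operator converges with probability zero. For finite ergodic problems and polynomially decaying step sizes, we find the factor that does suffice, in terms of the discount and a condition number. We give one threshold for global convergence and one for local convergence, and show that neither can be raised. Orthonormal features restore local convergence below the factor $\sqrt{1-\gamma^2}$. If $\epsilon$ may be small, however, no positive factor guarantees global convergence even for such features.

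## 1 Introduction

With function approximation, the values that an agent learns depend on how it behaves, and this feedback can prevent convergence [6]. Perkins and Precup [12] controlled the feedback by evaluating each policy to completion and then applying a Lipschitz continuous improvement operator. If the operator has constant $c$ and the evaluation step has constant $L$, then each iteration contracts by the factor $cL$. They closed by suggesting that much larger values of $c$ than their bound might be safe, and that their ideas might extend to on-line Sarsa.

Later work seems to confirm the second suggestion. Melo, Meyn and Ribeiro [9] proved that on-line Sarsa converges for sufficiently small $c$, and described their method as essentially equivalent to the contraction argument. Zou, Xu and Liang [18] obtained rates for a projected version, and found that under their condition the evaluation step can be stopped after any number of updates. Kim and Laber [8] give bounds for an implicit variant. Zhang, Tachet des Combes and Laroche [17] come closest to using the contraction itself. They assume that an explicit bound on the contraction factor of the weights is below one, and prove that projected Sarsa approaches a region around the fixed point. In the related setting of performative prediction, retraining and stochastic gradient updates converge under the same worst-case sensitivity condition [10].

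These are all sufficient conditions. The known failures of Sarsa involve a discontinuous operator [6] or several fixed points [2], so they do not say whether Sarsa can fail when policy iteration contracts.

We show that it can, and we determine the size of the gap. Over all operators with constant $c$, the threshold for policy iteration is $cL=1$. The worst-case threshold for almost sure convergence of Sarsa is
$$cL=\frac{2\sqrt{\kappa H}}{1+\kappa H},\qquad H=\frac{1+\gamma}{1-\gamma},$$
where $\kappa$ is a condition number of the stationary distributions on the span of the features. Our counterexamples use softmax action selection. They apply to the random weights themselves, and they persist if any fixed number of updates is made between improvements. To our knowledge, these are the first lower bounds separating the two algorithms in this way.

## 2 Decision Processes, Features and Condition Numbers

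A *problem* consists of a finite Markov decision process, with deterministic rewards $r(s,a)$ and discount factor $\gamma\in[0,1)$, and a matrix $\Phi$ with one row $\Phi(s,a)'$ per state-action pair. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm or its operator norm. We keep the two assumptions of [12].

**Assumption 1** *Every policy induces an irreducible, aperiodic chain on the states.*

**Assumption 2** *$\Phi$ has full column rank.*

Fix $\epsilon>0$, and let $\Pi_\epsilon$ be the set of policies that give every action probability at least $\epsilon$. For $\pi\in\Pi_\epsilon$, let $P^\pi$ be the transition matrix on state-action pairs, $\mu^\pi$ its stationary distribution, and $D^\pi=\mathrm{diag}(\mu^\pi)$. Put
$$G=\Phi'\Phi,\quad \Sigma^\pi=\Phi'D^\pi\Phi,\quad A^\pi=\Phi'D^\pi(I-\gamma P^\pi)\Phi,\quad b^\pi=\Phi'D^\pi r,$$
and write $\|x\|_G=\|G^{1/2}x\|$. Under a fixed policy, Sarsa updates converge to $w^\pi=(A^\pi)^{-1}b^\pi$ [15]. All of these quantities are rational functions of $\pi$ without poles on the compact convex set $\Pi_\epsilon$, so they are Lipschitz continuous.

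Three numbers describe a problem:

- $L$ is the least constant such that $\|\Phi w^{\pi_1}-\Phi w^{\pi_2}\|\le L\|\pi_1-\pi_2\|$ on $\Pi_\epsilon$.
- $\kappa$ is the largest condition number of $G^{-1/2}\Sigma^\pi G^{-1/2}$ over $\Pi_\epsilon$.
- $\chi$ is the condition number of $G$.

The first two depend on $\Phi$ only through its column space. The third equals one for orthonormal features.

An *improvement operator* $\Gamma$ maps action-value vectors into $\Pi_\epsilon$. It has constant $c$ if $\|\Gamma(Q_1)-\Gamma(Q_2)\|\le c\|Q_1-Q_2\|$ for all $Q_1,Q_2$. Our examples have two actions, $\pm1$, and use the softmax operator
$$\Gamma_{\epsilon,\tau}(Q)(s,a)=\epsilon+(1-2\epsilon)\frac{e^{Q(s,a)/\tau}}{e^{Q(s,1)/\tau}+e^{Q(s,-1)/\tau}},\qquad 0<\epsilon<\tfrac12,\quad\tau>0,$$
whose constant is $c=(1-2\epsilon)/(2\tau)$. We call $\pi(s,1)-\pi(s,-1)$ the *bias* of $\pi$ at $s$.

## 3 Batch and On-Line Policy Improvement

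The algorithm of [12] is the iteration $\pi_{i+1}=\Gamma(\Phi w^{\pi_i})$. We first observe that its contraction argument loses nothing when $L$ is the true constant.

**Proposition 1** *Fix a problem. If $cL<1$, then for every operator with constant $c$, the iteration converges to a limit independent of $\pi_0\in\Pi_\epsilon$. If $cL>1$, then for some operator with constant $c$, it has a cycle of length two.*

**Proof:** The first claim is the contraction argument of [12]. For the second, choose $\pi_1\ne\pi_2$ such that the vectors $Q_i=\Phi w^{\pi_i}$ satisfy $c\|Q_1-Q_2\|\ge\|\pi_1-\pi_2\|$. Let $\Gamma$ project onto the segment $[Q_1,Q_2]$ and then apply the affine map taking $Q_1$ to $\pi_2$ and $Q_2$ to $\pi_1$. $\square$

Thus $cL$ is the fraction of the safe range for policy iteration that an operator uses. When $cL<1$, the map $w\mapsto w^{\Gamma(\Phi w)}$ is a contraction in $\|\cdot\|_G$, and we write $w^*$ for its fixed point.

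---

**Inputs:** weights $w_0$, pair $(s_0,a_0)$, operator $\Gamma$, batch length $B\ge1$.

**for** $t=0,1,2,\ldots$ **do**

1. If $B$ divides $t$, set $\pi\leftarrow\Gamma(\Phi w_t)$.
2. Observe $r_t=r(s_t,a_t)$ and $s_{t+1}$, and draw $a_{t+1}$ from $\pi(s_{t+1},\cdot)$.
3. Set $w_{t+1}=w_t+\alpha_t\phi_t(r_t+\gamma\phi_{t+1}'w_t-\phi_t'w_t)$, where $\phi_t=\Phi(s_t,a_t)$.

---

Figure 1: Sarsa with $B$ updates per improvement. On-line Sarsa is the case $B=1$.

We compare policy iteration with the algorithm in Figure 1, under the usual step sizes.

**Assumption 3** *$\alpha_t=\bar\alpha(t+t_0)^{-p}$, where $\bar\alpha>0$, $t_0\ge1$ and $\frac12<p\le1$.*

Assumptions 1–3 are in force throughout. The results hold for every $B$, $\bar\alpha$, $p$ and initial pair, and the examples do not depend on these choices. Let
$$\psi(y)=\frac{2\sqrt y}{1+y},\qquad\text{so that}\qquad\psi(H)=\sqrt{1-\gamma^2}.$$

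**Theorem 1** *(a) If $cL<\psi(\kappa H)$, then $w_t\to w^*$ almost surely, from every $w_0$.*

*(b) Fix $\gamma,\epsilon,\tau$, a number $\kappa_0>1$, and $\beta\in(\psi(\kappa_0H),1]$. There is a problem with two features, $\kappa\le\kappa_0$ and $cL<\beta$ on which Sarsa with $\Gamma_{\epsilon,\tau}$ converges with probability zero, for every $w_0$ and $t_0$.*

*(c) If $\kappa$ is unrestricted, such a problem exists with nine states for every $\beta\in(0,1]$.*

One may settle for convergence from good initial weights. A threshold is then available that does not involve the stationary distributions.

**Theorem 2** *(a) If $cL<\psi(\chi)\psi(H)$, then for every $w_0$ in some neighborhood of $w^*$, the probability that $w_t\to w^*$ tends to one as $t_0\to\infty$.*

*(b) Fix $\gamma,\epsilon,\tau$, a number $\chi_0\ge1$, and $\beta\in(\psi(\chi_0)\psi(H),1]$. There is a problem with two features, $\chi=\chi_0$ and $cL<\beta$ on which Sarsa with $\Gamma_{\epsilon,\tau}$ converges with probability zero, for every $w_0$ and $t_0$.*

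For orthonormal features, the local threshold is therefore exactly $\sqrt{1-\gamma^2}$. Our last theorem shows that it has no global counterpart.

**Theorem 3** *For every $\gamma\in[0,1)$ and $\beta>0$, there are $\epsilon$, $\tau$, and a problem with three features, $\Phi'\Phi=I$ and $cL<\beta$, with the following property. For every $w_0$ in a nonempty open set, the probability that Sarsa with $\Gamma_{\epsilon,\tau}$ converges tends to zero as $t_0\to\infty$.*

The gap has a geometric cause. Policy iteration jumps from $w$ to $w^\pi$, whereas Sarsa drifts in the direction $A^\pi(w^\pi-w)$. The matrix $A^\pi$ can turn a vector through almost a right angle, and a slight displacement of the target $w^\pi$ then makes the drift point away from $w^*$.

The theorems have some limits. Convergence of Sarsa always means convergence of its weights. The thresholds are worst-case over problems, so a particular problem may tolerate a larger $c$, and we do not decide the cases of equality. There is no conflict with [9, 18], whose conditions on $c$ are not stated in terms of $L$.

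## 4 Proofs of Theorems 1–3

### 4.1 From Expected Updates to Random Weights

For $\pi=\Gamma(\Phi w)$, the expected update is
$$h(w)=b^\pi-A^\pi w=-A^\pi(w-w^\pi).$$
If $cL<1$, its only zero is $w^*$.

Fix a state-action pair $x^\circ$, and let $T_0<T_1<\cdots$ be the times at which it is visited. Write
$$W_j=w_{T_j},\quad\hat\alpha_j=\alpha_{T_j},\quad\Delta_j=W_{j+1}-W_j,\quad\bar\Delta_j=\max_{T_j\le t\le T_{j+1}}\|w_t-W_j\|.$$
Let $E_j$ denote expectation given the history at time $T_j$, and let $\ell(w)=1/\mu^{\Gamma(\Phi w)}(x^\circ)\ge1$. In this subsection, $C,c_1,c_2,\ldots$ are positive constants independent of $j$ and $t_0$, and $C$ may change from line to line.

**Lemma 1** *There is $\alpha^\circ>0$ such that, whenever $\hat\alpha_j\le\alpha^\circ$,*
$$\|E_j\Delta_j-\hat\alpha_j\ell(W_j)h(W_j)\|\le C\hat\alpha_j^2(1+\|W_j\|)^2,\qquad E_j\bar\Delta_j^4\le C\hat\alpha_j^4(1+\|W_j\|)^4.$$

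**Proof:** Write $T,w,\alpha$ for $T_j,W_j,\hat\alpha_j$. By Assumption 1, there is $\varrho<1$ such that, under any history-dependent $\epsilon$-soft behavior and from any pair, the probability of avoiding $x^\circ$ for $i$ steps is at most $C\varrho^i$.

Each update satisfies $\|w_{t+1}-w_t\|\le C\alpha_t(1+\|w_t\|)$, and $\alpha_t\le(B+1)\alpha$ for $t\ge T-B$. So for small $\alpha$,
$$\|w_t-w\|\le d_i:=C\alpha(1+\|w\|)(1+i)(1+C\alpha)^i\qquad(T-B\le t\le T+i,\ t\ge0).$$
Choose $\alpha^\circ$ small enough for this and for $(1+C\alpha^\circ)^4\varrho<1$. The fourth-moment bound follows by summing over the length of the excursion.

For the mean, first replace $(\alpha_{T+i},w_{T+i})$ by $(\alpha,w)$ in each increment. Since $\alpha_t-\alpha_{t+1}\le C\alpha_t^2$, the expected change in $\Delta_j$ is at most $C\alpha\sum_i\varrho^id_i\le C\alpha^2(1+\|w\|)$.

Next, couple the excursion to one that follows the fixed policy $\Gamma(\Phi w)$. They first disagree at step $i+1$ with probability at most $C\varrho^id_i$. After a disagreement both have bounded expected remaining length, so their summed increments differ by at most $C\alpha(1+\|w\|)$ in expectation. This costs $C\alpha^2(1+\|w\|)^2$ in total.

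Under the fixed policy, an excursion visits the pair $x$ on average $\mu^\pi(x)/\mu^\pi(x^\circ)$ times. Its expected summed increment is therefore $\alpha\ell(w)h(w)$. $\square$

We record three consequences. First, $T_j\ge j$, and the martingale strong law gives a constant $C_0\ge1$ such that, almost surely, $T_j\le C_0j$ for all large $j$. Hence $\sum\hat\alpha_j=\infty$ and $\sum\hat\alpha_j^2<\infty$.

Second, on the event that $(W_j)$ is bounded, $\sum E_j\bar\Delta_j^4$ converges from some index on, so $\bar\Delta_j\to0$ almost surely.

Third, if $V$ has bounded continuous second derivatives and $\hat\alpha_j\le\alpha^\circ$, Taylor's theorem gives
$$E_jV(W_{j+1})\le V(W_j)+\hat\alpha_j\ell(W_j)\nabla V(W_j)'h(W_j)+C\hat\alpha_j^2(1+\|W_j\|)^3.\tag{1}$$

We also use the Robbins–Siegmund theorem [13]: if nonnegative adapted sequences satisfy $E_jV_{j+1}\le V_j-Y_j+Z_j$ and $\sum Z_j<\infty$, then almost surely $V_j$ converges and $\sum Y_j<\infty$.

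**Lemma 2** *(a) Almost surely, if $w_t$ converges, then its limit is a zero of $h$.*

*(b) If $(w-w^*)'h(w)\le-c_1\|w-w^*\|^2$ for all $w$, then $w_t\to w^*$ almost surely.*

*(c) Let $V\ge0$ have bounded continuous second derivatives. Suppose that $K=\{V\le v\}$ is compact, that $\nabla V'h\le0$ on $K$, and that $V(w_0)<v$. Then the probability that every $W_j$ lies in $K$ tends to one as $t_0\to\infty$. If also $V$ is a positive definite quadratic form in $w-w^*$ and $\nabla V'h\le-c_1V$ on $K$, then so does the probability that $w_t\to w^*$.*

**Proof:** (a) On bounded paths, the martingale $\sum(\Delta_j-E_j\Delta_j)$, started at a large index, has summable conditional variances and so converges. If $W_j$ converges too, then Lemma 1 shows that $\sum\hat\alpha_j\ell(W_j)h(W_j)$ converges. As $\sum\hat\alpha_j\ell(W_j)=\infty$, the limit of $h(W_j)$ is zero.

(b) Let $V_j=\|W_j-w^*\|^2$. The last term of (1) is at most $C\hat\alpha_j^2(1+V_j^{3/2})$. Lemma 7, in the Appendix, shows that $\hat\alpha_jV_j^{1/2}\to0$ uniformly over sample paths. So for all large $j$,
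$$E_jV_{j+1}\le(1-c_1\hat\alpha_j)V_j+C\hat\alpha_j^2.$$
Thus $V_j$ converges and $\sum\hat\alpha_jV_j<\infty$, which forces $V_j\to0$. Since $\bar\Delta_j\to0$, also $w_t\to w^*$.

(c) As $t_0\to\infty$, we have $\sum\alpha_t^2\to0$, and $W_0\to w_0$ in probability. Stop $W_j$ when it first leaves $K$. By (1) and Lemma 1, the stopped value of $V(W_j)-V(W_0)$ is at most $C\sum\alpha_t^2$ plus a mean-zero martingale of variance at most $C\sum\alpha_t^2$. Doob's inequality gives the first claim. For the second, apply the last step of (b) to the stopped process. $\square$

The next lemma says that noise keeps the weights away from a repelling point. Results of this kind are due to Pemantle [11] and to Brandière and Duflo [3]. We give a direct proof for our setting.

**Lemma 3** *Suppose that $h(0)=0$, and that $h$ has a Jacobian at $0$ whose eigenvalues all have positive real part. Suppose also that $E_j\|\Delta_j\|^2\ge c_1\hat\alpha_j^2$ whenever $W_j$ and $\hat\alpha_j$ are small enough. Then $\Pr(w_t\to0)=0$.*

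**Proof:** Lyapunov's equation gives a positive definite $P$ with $w'Ph(w)\ge0$ near $0$. Put $V_j=W_j'PW_j$ and $Y_j=V_{j+1}-V_j=2W_j'P\Delta_j+\Delta_j'P\Delta_j$. By Lemma 1, for large $j$ and $W_j$ in a small ball $\mathcal N$ about $0$,
$$E_jY_j\ge c_2\hat\alpha_j^2,\qquad E_jY_j^2\le C(\hat\alpha_j^2V_j+\hat\alpha_j^4).$$
Fix a large $n$ and a constant $\Lambda$. For $j\ge n$, define
$$Z=\sum_{i\ge n}\alpha_i^2,\qquad q_j=\frac{\hat\alpha_j^2}{Z},\qquad\lambda_j=\frac{1+\sum_{n\le i<j}q_i}{\Lambda Z},\qquad U_j=\frac1{1+\lambda_jV_j}.$$
Note that $\sum q_j\le1$. Let $y=\lambda_{j+1}V_j$ and $\nu=\lambda_{j+1}\hat\alpha_j^2\in[q_j/\Lambda,2q_j/\Lambda]$. For $y+d\ge0$,
$$\frac1{1+y+d}\le\frac1{1+y}+\frac{d^2-d}{(1+y)^2},\qquad\text{and}\qquad\frac1{1+y}\le U_j-\frac{q_jy}{2(1+y)^2}.$$
Taking $d=\lambda_{j+1}Y_j$, we obtain, for $W_j\in\mathcal N$,
$$(1+y)^2(E_jU_{j+1}-U_j)\le-\tfrac12q_jy-c_2\nu+C\nu y+C\nu^2\le-2c_3q_j(1+y),$$
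provided $\Lambda$ is large. Neither $\Lambda$ nor $c_3$ depends on $n$. Since $1/(1+y)\ge U_j/2$, we have $E_jU_{j+1}\le(1-c_3q_j)U_j$. So $U_j\exp(c_3\sum_{n\le i<j}q_i)$, stopped when $W_j$ leaves $\mathcal N$, is a supermartingale that starts at or below one.

Let $\mathcal E_n$ be the event that $W_j\to0$ and that $W_j\in\mathcal N$ and $T_j\le C_0j$ for all $j\ge n$. On $\mathcal E_n$, we have $U_j\to1$ and $\sum q_j\ge C_0^{-2}$. By Fatou's lemma, the probability of $\mathcal E_n$ given the history at $T_n$ is at most $\exp(-c_3C_0^{-2})<1$.

The events $\mathcal E_n$ increase with $n$, so for each fixed $n_0$ the same bound applies to $\mathcal E_{n_0}$ for all large $n$. Lévy's zero-one law gives $\Pr(\mathcal E_{n_0})=0$. Up to a null set, these events cover $\{w_t\to0\}$. $\square$

### 4.2 The Direction of the Expected Update

Stationarity and the Cauchy–Schwarz inequality give, for real or complex vectors $x$ and $v$,
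$$|x^\dagger(A^\pi-\Sigma^\pi)v|=\gamma\left|E\big[\overline{\phi_t'x}\;\phi_{t+1}'v\big]\right|\le\gamma\sqrt{(x^\dagger\Sigma^\pi x)(v^\dagger\Sigma^\pi v)},\tag{2}$$
where $\dagger$ is the conjugate transpose. We also use the fact that, for $0\le\vartheta\le90^\circ$ and $y\ge1$,
$$\cos^2(\vartheta/2)-y\sin^2(\vartheta/2)\quad\text{has the same sign as}\quad\psi(y)-\sin\vartheta.\tag{3}$$
Indeed, $\sin\vartheta=\psi(\tan^2(\vartheta/2))$ and $\psi(y)=\psi(1/y)$, and $\psi$ increases on $[0,1]$.

The next proof adapts the calculation behind Wielandt's inequality for angles [7].

**Lemma 4** *If $cL<\psi(\kappa H)$, then there is $c_1>0$ such that $(w-w^*)'h(w)\le-c_1\|w-w^*\|^2$ for all $w$.*

**Proof:** Let $x=w-w^*\ne0$, $\pi=\Gamma(\Phi w)$ and $v=w-w^\pi$, so that $h(w)=-A^\pi v$. We have $\|x-v\|_G\le cL\|x\|_G$. Hence $\|v\|_G\ge(1-cL)\|x\|_G$, and the angle $\vartheta$ between $x$ and $v$ in the $G$ inner product is at most $\arcsin(cL)$.

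Let $\hat x,\hat v$ be the corresponding $G$-unit vectors, and put $u_\pm=(\hat x\pm\hat v)/2$. Then $\|u_+\|_G=\cos(\vartheta/2)$ and $\|u_-\|_G=\sin(\vartheta/2)$. Let $\lambda^\pi$ be the least eigenvalue of $G^{-1/2}\Sigma^\pi G^{-1/2}$. By (2),
$$\begin{aligned}
\hat x'A^\pi\hat v&\ge\hat x'\Sigma^\pi\hat v-\tfrac\gamma2(\hat x'\Sigma^\pi\hat x+\hat v'\Sigma^\pi\hat v)\\
&=(1-\gamma)u_+'\Sigma^\pi u_+-(1+\gamma)u_-'\Sigma^\pi u_-\\
&\ge(1-\gamma)\lambda^\pi\left[\cos^2(\vartheta/2)-\kappa H\sin^2(\vartheta/2)\right].
\end{aligned}$$
By (3) and the compactness of $\Pi_\epsilon$, this is bounded below by a positive constant. $\square$

The local result is a small-gain argument from robust control. It uses two published facts.

- *Kantorovich's inequality* [7]: $\|x\|_G\|x\|_{G^{-1}}\le\|x\|^2/\psi(\chi)$ for every complex $x$.
- *The bounded real lemma* [4]: let $M,X,Y$ be real matrices, where the eigenvalues of $M$ have negative real part and $\sup_{\omega\in\mathbb R}\|X(i\omega I-M)^{-1}Y\|<1$. Then there is a positive definite $P$ for which $2x'P(Mx+Yu)+\|Xx\|^2-\|u\|^2$ is a negative definite form in $(x,u)$.

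**Lemma 5** *If $cL<\psi(\chi)\psi(H)$, then there are $c_1>0$ and a positive definite quadratic form $V$ in $w-w^*$ such that $\nabla V'h\le-c_1V$ near $w^*$.*

**Proof:** Let $A=A^{\Gamma(\Phi w^*)}$. By (2), for complex $u\ne0$, the number $u^\dagger Au$ lies in a disc whose center is positive and whose radius is $\gamma$ times its center. So the eigenvalues of $A$ have positive real part, and $|\mathrm{Im}\,u^\dagger Au|\le\gamma|u^\dagger Au|$.

Suppose that $x=(i\omega I+A)^{-1}Ae$, and let $u=e-x$ and $z=x^\dagger u$. Then $Au=i\omega x$, so $u^\dagger Au=i\omega\bar z$. It follows that $|\mathrm{Re}\,z|\le\gamma|z|$. (If $\omega=0$, then $u=0$.) Therefore
$$|x^\dagger e|^2=\big|\|x\|^2+z\big|^2\ge\|x\|^4-2\gamma\|x\|^2|z|+|z|^2\ge(1-\gamma^2)\|x\|^4.$$
Since $|x^\dagger e|\le\|x\|_{G^{-1}}\|e\|_G$, Kantorovich's inequality yields $\|e\|_G\ge\psi(\chi)\psi(H)\|x\|_G$.

The bounded real lemma therefore applies with $M=-A$, $X=cL\,G^{1/2}$ and $Y=AG^{-1/2}$. It gives $-2x'PA(x-e)\le-c_2\|x\|^2$ for all real $x,e$ with $\|e\|_G\le cL\|x\|_G$. Now take $x=w-w^*$ and $e=w^{\Gamma(\Phi w)}-w^*$. Because $A^\pi$ is Lipschitz continuous, $h(w)=-A(x-e)+O(\|x\|^2)$. So $V=x'Px$ has the required property. $\square$

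### 4.3 A Family of Problems with Two Features

The next lemma turns an unstable pair of matrices into a decision process. Frequently visited states determine $A^\pi$, while rarely visited states determine $G$ and the feedback through the policy.

**Lemma 6** *Let $N\ge1$ be an integer, and let $\gamma_N=\gamma(1-1/N)$. Let $G,S,O,J$ be $2\times2$ matrices, with $G$ positive definite, $S$ invertible and $O$ orthogonal. Put $A=S(I-\gamma_NO)S'$, and suppose that*
$$\|G^{1/2}JG^{-1/2}\|<\beta\le1,\qquad\mathrm{tr}\,A(I-J)<0.$$
*Let $\kappa_0$ exceed the condition number of $G^{-1/2}SS'G^{-1/2}$. Then for any $\epsilon$ and $\tau$, there is a problem with $2N+7$ states, $\Phi'\Phi=G$, $\kappa<\kappa_0$ and $cL<\beta$, on which Sarsa with $\Gamma_{\epsilon,\tau}$ converges with probability zero for every $w_0$ and $t_0$.*

**Proof:** Let $\delta,\eta>0$ be small. Let $f_1,f_2$ be the columns of $F=AJG^{-1/2}$. Let $u_1,u_2$ be the columns of the positive definite matrix $U$ defined by
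$$2U^2=G-2\delta^2NSS'-4\delta^2FF'.$$
The states are listed below, for $i=1,2$. Unless stated otherwise, the two actions are alike and the reward is zero.

- A *hub* has zero features. It leads to the start of each of two paths with probability $1/4$, to each of two choice states with probability $\eta$, and otherwise to itself.
- *Path* $i$ passes through $N$ states and returns to the hub. Their feature vectors are the $i$th columns of $\delta S(O')^t$, for $t=0,\ldots,N-1$.
- *Choice state* $i$ has features $au_i$ under action $a$. This action leads to outcome $(i,a)$ with probability $3/4$, and otherwise to outcome $(i,-a)$.
- *Outcome* $(i,\pm1)$ has features $\pm\delta f_i$ and reward $R=\delta N/(2\sqrt2\,c\eta)$. It returns to the hub.

Assumption 1 holds, and $\Phi'\Phi=G$ by the choice of $U$. The stationary probability $p_o$ of the hub does not depend on the policy. Let $m\in\mathbb R^2$ contain the biases at the choice states. Summing over the states,
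$$\begin{aligned}
\Sigma^\pi/p_o&=\tfrac14\delta^2NSS'+\eta(U^2+\delta^2FF'),\\
A^\pi/p_o&=\tfrac14\delta^2NA+\eta(U^2+\delta^2FF'-\tfrac12\gamma\delta UF'),\\
b^\pi/p_o&=\tfrac12\eta R\delta Fm.
\end{aligned}$$
Thus $\tilde A=4A^\pi/(p_o\delta^2N)$ is independent of $\pi$, and
$$w^\pi=\frac{1}{\sqrt2\,c}\tilde A^{-1}Fm.$$
A change of policy changes $m$ by at most $\sqrt2$ times as much, so $cL\le\|G^{1/2}\tilde A^{-1}F\|$. Let $\delta\to0$ and $\eta/\delta^2\to0$. Then $\tilde A\to A$ and $\sqrt2U\to G^{1/2}$, so eventually $cL<\beta$ and $\kappa<\kappa_0$.

Under softmax, $m_i=(1-2\epsilon)\tanh(u_i'w/\tau)$. Hence $h(0)=0$, and $0$ is the only zero of $h$. The Jacobian of $m$ at $0$ is $2cU$, so the Jacobian of $h$ is a positive multiple of
$$-\tilde A(I-\sqrt2\tilde A^{-1}FU),\qquad\text{which tends to}\qquad-A(I-J).$$
The limit has positive trace by hypothesis. It has positive determinant, because the eigenvalues of both $A$ and $I-J$ have positive real part. So for suitable $\delta$ and $\eta$, both eigenvalues of the Jacobian have positive real part.

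It remains to check the noise. Since $\mathrm{tr}\,A>0$, we have $J\ne0$, so some $f_i\ne0$. Take $x^\circ=(\text{hub},1)$. With probability at least $\eta\epsilon/4$, an excursion visits choice state $i$, then outcome $(i,1)$, then $x^\circ$. In that case $\Delta_j=\alpha_{T_j+2}R\delta f_i+O(\hat\alpha_j\|W_j\|)$. Lemma 3 therefore excludes convergence to $0$, and Lemma 2(a) excludes every other limit. $\square$

### 4.4 The Two Thresholds

**Proof of Theorem 1:** Part (a) follows from Lemmas 4 and 2(b).

For (b), let $H_N=(1+\gamma_N)/(1-\gamma_N)$. Choose $N$, a number $\kappa_1\in(1,\kappa_0)$, and an acute angle $\vartheta$ such that
$$\psi(\kappa_1H_N)<\sin\vartheta<\beta.\tag{4}$$
Put
$$x=\begin{pmatrix}\cos(\vartheta/2)\\ \sin(\vartheta/2)\end{pmatrix},\qquad v=\begin{pmatrix}\cos(\vartheta/2)\\-\sin(\vartheta/2)\end{pmatrix},\qquad S_0=\mathrm{diag}(1,\sqrt{\kappa_1}).$$
Define $J_0$ by letting $I-J_0$ be $\cos\vartheta$ times the rotation taking $x$ to $v$. Then $\|J_0\|=|1-e^{-i\vartheta}\cos\vartheta|=\sin\vartheta$. The vectors $S_0v$ and $S_0x$ have equal length, so some rotation $O$ takes the first to the second. With $A_0=S_0(I-\gamma_NO)S_0$, relations (3) and (4) give
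$$x'A_0(I-J_0)x=(1-\gamma_N)\cos\vartheta\left[\cos^2(\vartheta/2)-\kappa_1H_N\sin^2(\vartheta/2)\right]<0.$$

We now change the basis of the features so that this direction dominates, as in the theory of stability under positive definite multipliers [1]. For small $\nu>0$, the matrix $T=(xx'+\nu I)^{1/2}$ satisfies $\mathrm{tr}\,T^2A_0(I-J_0)<0$. Set $G=T^2$, $S=TS_0$ and $J=T^{-1}J_0T$. Then
$$G^{1/2}JG^{-1/2}=J_0,\qquad G^{-1/2}SS'G^{-1/2}=S_0^2,\qquad\mathrm{tr}\,A(I-J)=\mathrm{tr}\,T^2A_0(I-J_0),$$
so Lemma 6 applies.

For (c), take $N=1$ and choose $\kappa_1$ large enough that (4) can be met. $\square$

**Proof of Theorem 2:** Part (a) follows from Lemmas 5 and 2(c).

For (b), choose $N$ and $\beta_1$ with $\psi(\chi_0)\sqrt{1-\gamma_N^2}<\beta_1<\beta$. Write $\sigma=\sqrt{\chi_0}$ and $q=\gamma_N/\sqrt{1-\gamma_N^2}$. For $y\in[0,1)$, let
$$G=\mathrm{diag}(\sigma^2,1),\qquad S=\begin{pmatrix}1&y\\y&1\end{pmatrix}^{1/2},\qquad\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad O=\gamma_NI+\sqrt{1-\gamma_N^2}\,\Omega.$$
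Since $S\Omega S'=(\det S)\Omega$, we have $A=(1-\gamma_N^2)(SS'-q\sqrt{1-y^2}\,\Omega)$. The matrix $\hat A=G^{1/2}AG^{-1/2}/(1-\gamma_N^2)$ has trace $2$, and
$$\hat A_{12}-\hat A_{21}=(\sigma-\sigma^{-1})y+q(\sigma+\sigma^{-1})\sqrt{1-y^2}.$$
The maximum of $\mathrm{tr}(\hat A\Theta)$ over rotations $\Theta$ is $\sqrt{4+(\hat A_{12}-\hat A_{21})^2}$. Its supremum over $y$ is
$$\sqrt{4+(\sigma-\sigma^{-1})^2+q^2(\sigma+\sigma^{-1})^2}=\frac{\sigma+\sigma^{-1}}{\sqrt{1-\gamma_N^2}}>\frac2{\beta_1}.$$
So we can choose $y$ and $\Theta$ with $\beta_1\mathrm{tr}(\hat A\Theta)>2$. Then $J=\beta_1G^{-1/2}\Theta G^{1/2}$ satisfies the hypotheses of Lemma 6. $\square$

### 4.5 A Trap for Orthonormal Features

For orthonormal features and small $cL$, the fixed point is locally stable, so Theorem 3 needs a different mechanism. Write the three weights as $w=(\zeta,z)\in\mathbb C\times\mathbb R$. The lines $\zeta=e^{i\varphi}(z+i)$ sweep out a hyperboloid. For any mixture of these lines, the least-squares point lies in the plane of the waist, $z=0$. Yet moving toward the lines one after another, in the right order, carries a point far up the surface. We use a decision tree to select the line. It locates $\arg\zeta$ by successively smaller turns, in the manner of the CORDIC method [16].

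**Proof of Theorem 3:** We choose a large depth $d$, and then a much larger integer $M$. Constants hidden by $O(\cdot)$ are absolute. Let $\theta_0$ be a right angle, in radians, and set
$$\theta_l=(2/3)^l\theta_0,\qquad\omega=3\theta_d,\qquad\epsilon=e^{-2d},\qquad\delta=M^{-1/2},\qquad\tau=\frac{\delta}{150\,d\,\omega}.$$

*Step 1: the problem.* A node at level $l\le d$ is a sequence $v=(\sigma_0,\ldots,\sigma_{l-1})$ of signs. Its angle is $\varphi_v=\sum_{j<l}\sigma_j\theta_j$. We specify features by giving the linear function $\hat Q=\Phi w$. As before, actions are alike and rewards are zero unless stated otherwise.

- A node at level $l<d$ consists of $3^{d-l}M$ *gates*, one of which is entered uniformly at random. At a gate,
$$\hat Q(s,a)=a\,\delta\,\theta_l^{-1}\,\mathrm{Im}\big(\zeta e^{-i(\varphi_v+2\omega)}\big).$$
Action $a$ leads to the child $(v,a)$ with probability $1-\epsilon$, and otherwise to the other child.
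- A node at level $d$, or *leaf*, consists of two equally likely states. Their values are the real and imaginary parts of $\zeta e^{-i\varphi_v}-z$, and their rewards are $0$ and $1$ respectively. Both return to the hub.
- The *hub* has zero features. It leads to the root with probability $1/2$, to each of three *padding states* with probability $1/(8M)$, and otherwise to itself. Padding states return to the hub.

The gates and leaves contribute to $\Phi'\Phi$ a matrix $G_0$ that does not depend on $M$. Its trace is
$$g^2:=2\sum_{l<d}2^l3^{d-l}\theta_l^{-2}+6\cdot2^d=O\big((9/2)^d\big).$$
Give the padding states the columns of $((g^2I-G_0)/2)^{1/2}$ as features. Then $\Phi'\Phi=g^2I$, and Assumptions 1 and 2 hold.

The stationary probability $p_o$ of the hub is independent of $\pi$. Let $m_v\in[-1,1]$ be the average bias over the gates of node $v$. Let $Z=Z(m)$ be the mean of $e^{i\varphi}$, where $\varphi$ is the angle of the leaf reached from the root. The leaves contribute to $(4/p_o)(b^\pi-A^\pi w)$ the vector
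$$-\tfrac12\nabla_wE\,|\zeta-e^{i\varphi}(z+i)|^2=\big(Z(z+i)-\zeta,\ \mathrm{Re}(\bar Z\zeta)-z\big).\tag{5}$$
The other states contribute a linear function of $w$. Its coefficients are polynomials in $m$, of degree bounded independently of $M$, whose own coefficients tend to zero as $M\to\infty$.

*Step 2: the contraction factor.* Every leaf has positive probability, so $|Z|<1$ on the whole cube of possible $m$. The linear part of (5) is therefore invertible, and (5) vanishes only at $(iZ,0)$. It follows that $w^\pi$ is a function of $m$ that converges to $(iZ(m),0)$ as $M\to\infty$, uniformly and together with its first derivatives. In particular, $\|w^\pi\|\le2$ for large $M$.

Let $v$ be a node at level $l<d$, reached from the root with probability $p_v$. The leaves below it have angles within $3\theta_l$ of $\varphi_v$, so $|\partial Z/\partial m_v|\le3\theta_lp_v$. A change of policy changes $m_v$ by at most $\sqrt{2/(3^{d-l}M)}$ times the norm of the change on the gates of $v$. On each level, $\sum p_v^2\le1$. So for large $M$, the Cauchy–Schwarz inequality gives
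$$L=O\Big(g\delta\Big(\sum_{l<d}3^{l-d}\theta_l^2\Big)^{1/2}\Big)=O(g\delta\omega).$$
Since $c\le1/(2\tau)$,
$$cL=O(d\,\omega^2g)=O\big(d\,(8/9)^{d/2}\big).$$
This is less than $\beta$ when $d$ is large.

*Step 3: the leaf selected.* Suppose that $\rho=|\zeta|\ge1/(50\omega)$, and follow the policy $\Gamma_{\epsilon,\tau}(\Phi w)$ from the root. At level $l$, let $e_l=\arg\zeta-2\omega-\varphi_v$, reduced to $[-2\theta_0,2\theta_0]$.

Call a move *mistaken* if $|\sin e_l|\ge\theta_l/3$ and the child entered has sign opposite to that of $e_l$. When $|\sin e_l|\ge\theta_l/3$, the two action values differ by at least $2\delta\rho/3\ge2d\tau$. So the wrong action has probability at most $2\epsilon$, and a mistake has probability at most $3\epsilon$. The probability of any mistake is at most $3d\epsilon=o(\omega^2)$.

If no mistake occurs, we claim that $|e_l|\le\min(3\theta_l,3\theta_0/2)$ for $l\ge1$. At level $0$, either the move is in the direction of $e_0$, or $e_0$ is within $\theta_0/2$ of $0$ or $\pm2\theta_0$. In both cases $|e_1|\le3\theta_0/2$.

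Now let $l\ge1$. If $|e_l|\le\theta_l$, then $|e_{l+1}|\le2\theta_l$. Otherwise,
$$|\sin e_l|\ge\min\big(\sin\theta_l,\ \sin(\theta_0/2)\big)\ge\theta_l/3,$$
so $|e_{l+1}|=|e_l|-\theta_l\le2\theta_l$. As $2\theta_l=3\theta_{l+1}\le3\theta_0/2$, the claim follows.

Thus the lag $\xi=\arg\zeta-\varphi$ lies in $[\omega,3\omega]$, modulo a full turn, with probability $1-o(\omega^2)$. For large $d$,
$$\eta_1:=E\sin\xi\in[\omega/2,\,4\omega],\qquad\eta_2:=E(1-\cos\xi)\in[\omega^2/4,\,5\omega^2].\tag{6}$$

*Step 4: the trap.* We have $Z=e^{i\arg\zeta}(1-\eta_2-i\eta_1)$. So along the vector field (5),
$$\dot\rho=(1-\eta_2)z+\eta_1-\rho,\qquad\dot z=(1-\eta_2)\rho-z.$$
In the coordinates $u=\rho+z$ and $y=\rho-z$, this becomes
$$\dot u=\eta_1-\eta_2u,\qquad\dot y=\eta_1-(2-\eta_2)y.$$
Put $u_-=1/(20\omega)$ and $u_+=20/\omega$. Consider the compact region where $u_--1\le u\le u_++1$ and $|y|\le2$. For large $d$, we have $\rho\ge1/(50\omega)>2$ throughout it, and (6) gives
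$$\dot u\ge\omega/4\ \text{ if }u\le u_-,\qquad\dot u\le-\omega\ \text{ if }u\ge u_+,\qquad y\dot y\le-1\ \text{ if }|y|\ge1.$$
These margins do not depend on $M$. For large $M$, the derivatives along $h$ therefore have the same signs.

Define
$$V_0=\max(u_--u,0)^3+\max(u-u_+,0)^3+\max(|y|-1,0)^3.$$
Let $V$ be a smooth nondecreasing function of $V_0$ that equals $V_0$ when $V_0\le1$ and is constant when $V_0\ge2$. Then $V$ is constant near $\zeta=0$ and outside a bounded set, so it has bounded continuous second derivatives. The set $K=\{V\le1/2\}$ lies in the region above, and $\nabla V'h\le0$ on $K$. Every zero of $h$ equals $w^\pi$ for some $\pi$, and so has norm at most $2$. Hence $K$ contains no zero of $h$.

Finally, divide all features by $g$, so that $\Phi'\Phi=I$. This leaves $c$ and $L$ unchanged and replaces $h(w)$ by $h(w/g)/g$, so the conclusions hold for $V(w/g)$ and $gK$. If $V(w_0/g)<1/2$, then by Lemma 2(c), all $W_j$ stay in $gK$ with probability tending to one as $t_0\to\infty$. On that event, Lemma 2(a) almost surely rules out convergence. $\square$

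## 5 Conclusions and Future Work

Evaluating each policy to completion is essential to the full range of the Perkins–Precup theorem. With complete evaluation, every constant $c<1/L$ is safe. With a fixed number of updates per improvement and polynomially decaying step sizes, the worst-case safe range shrinks by the factor $\psi(\kappa H)$ for global convergence and by $\psi(\chi)\psi(H)$ for local convergence. Both factors can be arbitrarily small.

This bears on the proposal in [12] to tune $c$ by lowering it whenever successive policies fail to contract. An operator can pass that test by any margin and still be unsafe on-line.

Several questions remain. We have not determined the thresholds when $\kappa$ and $\chi$ are both prescribed. The problem in Theorem 3 has many states and a small $\epsilon$, and we do not know whether $\epsilon$ can be held fixed there. Eligibility traces reduce the angle through which $A^\pi$ can turn a vector, and it would be useful to know the corresponding thresholds for Sarsa($\lambda$). Finally, when $cL>1$, fixed points may still exist [5], and our results do not describe which of them attract the weights.

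## References

[1] K. J. Arrow and M. McManus. A note on dynamic stability. *Econometrica*, 26(3), 1958.

[2] K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. In *International Conference on Machine Learning*, 2017.

[3] O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 32(3), 1996.

[4] G. E. Dullerud and F. Paganini. *A Course in Robust Control Theory: A Convex Approach*. Springer, 2000.

[5] D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105(3), 2000.

[6] G. J. Gordon. Chattering in Sarsa($\lambda$). CMU Learning Lab internal report, 1996.

[7] R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2013.

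[8] H. Kim and E. Laber. Implicit Q-learning and SARSA: Liberating policy control from step-size calibration. arXiv:2601.18907, 2026.

[9] F. S. Melo, S. P. Meyn, and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. In *International Conference on Machine Learning*, 2008. Corrected version: arXiv:2611.10981, 2026.

[10] C. Mendler-Dünner, J. C. Perdomo, T. Zrnic, and M. Hardt. Stochastic optimization for performative prediction. In *Advances in Neural Information Processing Systems 33*, 2020.

[11] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18(2), 1990.

[12] T. J. Perkins and D. Precup. A convergent form of approximate policy iteration. In *Advances in Neural Information Processing Systems 15*, 2002.

[13] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 1971.

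[14] R. E. Schapire and M. K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 22, 1996.

[15] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 1997.

[16] J. E. Volder. The CORDIC trigonometric computing technique. *IRE Transactions on Electronic Computers*, EC-8(3), 1959.

[17] S. Zhang, R. Tachet des Combes, and R. Laroche. On the convergence of SARSA with linear function approximation. In *International Conference on Machine Learning*, 2023.

[18] S. Zou, T. Xu, and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. In *Advances in Neural Information Processing Systems 32*, 2019.

## Appendix

The following growth bound lets us dispense with a projection step. Its telescoping proof is in the spirit of the worst-case analysis in [14].

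**Lemma 7** *For fixed $w_0$ and $t_0$, $\alpha_t\|w_t\|\to0$ uniformly over all sample paths.*

**Proof:** Let $q_t=\phi_t'w_t$. Since $|\phi_{t+1}'w_t-q_{t+1}|\le C\alpha_t(1+\|w_t\|)$,
$$\|w_{t+1}\|^2\le\|w_t\|^2+2\alpha_tq_t(r_t+\gamma q_{t+1}-q_t)+C\alpha_t^2(1+\|w_t\|^2).$$
Moreover,
$$2q_t(r_t+\gamma q_{t+1}-q_t)\le\gamma(q_{t+1}^2-q_t^2)+2q_tr_t-2(1-\gamma)q_t^2\le\gamma(q_{t+1}^2-q_t^2)+C.$$
Put $Y_t=\|w_t\|^2-\gamma\alpha_tq_t^2$. From some deterministic time on, $Y_t\ge\|w_t\|^2/2$. Using $\alpha_t-\alpha_{t+1}\le C\alpha_t^2$, we then have
$$Y_{t+1}\le(1+C\alpha_t^2)Y_t+C\alpha_t.$$
Before that time the weights are bounded deterministically. As $\sum\alpha_t^2<\infty$, it follows that
$$\|w_t\|^2\le C\Big(1+\sum_{i<t}\alpha_i\Big)\le C\sqrt{1+t},$$
where $C$ may depend on $w_0$ and $t_0$ but not on the path. The claim follows because $p>1/2$. $\square$
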